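\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}

\begin{document}

\title{Quasi Linear Codes for Multiple Descriptions:\\ A Short Proof of Achievability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the inner bound which Shirani, Heidari and Pradhan obtained for the Multiple-Descriptions (MD) problem using Quasi Linear Codes (QLC). As in their work, the source is memoryless with a finite alphabet and the distortions are bounded. The proof rests on one first-moment estimate for a random map. Applied once, it accounts for all of the covering bounds. Applied again, it accounts for all of the packing bounds. No variance calculation, sumset estimate or typical set is needed, and the bounds may hold with equality. The printed definition of the region contains misprints. We correct them, and show that the theorem fails without each of the four corrections which affect the bounds.
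\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{lgebraic} structure is useful when a decoder wants the sum of two codewords. K\"orner and Marton found the first instance of this in distributed source coding \cite{KM}. For the MD problem, Shirani and Pradhan added layers of nested linear codes to their Sperner Set Coding scheme and enlarged its Rate-Distortion (RD) region \cite{MD}. Shirani, Heidari and Pradhan then replaced the nested linear codes by QLC's, which share a generator matrix but use only some of the indices \cite{QLC}. Their main result, \cite[Theorem 1]{QLC}, is an achievable region in which decoders $\{1\}$ and $\{2\}$ each recover a QLC codeword and decoder $\{3\}$ recovers the sum. The codes were later extended to groups \cite{QGC}.

The argument in \cite{QLC}, the only one known to us for this theorem, has three parts. The first is a formula for the size of the sum of two QLC's. The second is a mutual covering lemma, obtained from Chebyshev's inequality. The variance bound for two codebooks is deferred to earlier work, and the proof for the full collection of codebooks is omitted. The third is a set of mutual packing bounds, which are stated without proof. A proof of these must deal with the fact that the codewords selected by the encoder depend on their competitors.

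In this paper, one lemma replaces all three parts. We draw the source, the codewords and the indices first, and solve for the dithers. The codewords are then independent of the generator matrix. The lemma bounds the probability of the observed value of a random map. Under the covering bounds, it shows that the dither is not much more likely than a uniform one. Under the packing bounds, it shows that each decoder can confine its codewords to a short list. These conclusions are weaker than covering and unique decoding, but they suffice because the encoder is centralized. At an arbitrarily small extra rate, it announces which dither to use and where to look in each list.

Several ingredients come from earlier work. Drawing the auxiliary sequences first and hashing them afterwards is the method of Yassaee, Aref and Gohari \cite{OSRB}. Muramatsu uses a related method for the MD problem \cite{Mur}. In those works each sequence has its own independent hash, and uniformity and decodability are established by separate results. Our lemma is a collision estimate in the style of the leftover hash lemma \cite{ILL}, averaged with the true sequence held fixed as in \cite{OneShot}. Lim et al.\ analyze codes with a common generator matrix by sorting indices according to their linear dependencies \cite{Lim}, and we do the same. Our last step is Shannon's random coding argument for lossy compression \cite{Shannon}. The contribution here is the reduction of the whole theorem to the one estimate. We do not revisit the example in \cite{QLC} which compares QLC's with linear codes.

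Section \ref{sec:not} fixes the notation, and Section \ref{sec:def} describes the codebooks. Section \ref{sec:prop} contains the lemma and its two applications. Section \ref{sec:MD} states the region and proves that it is achievable. Section \ref{sec:conc} concludes.

\section{Notation}
\label{sec:not}
All alphabets are finite. We fix a prime $q$ and take logarithms to base $q$, so the term $\log q$ of \cite{QLC} appears here as $1$. The set $\{1,\dots,m\}$ is written $[1,m]$. Vectors are rows, and $Z_\sT$ stands for $(Z_t)_{t\in\sT}$.

For random variables $Y$ and $S$, we write $p(Y|S)$ for the conditional PMF evaluated at the random pair $(Y,S)$. At blocklength $n$, put
\[
\imath(Y|S)\triangleq-\tfrac1n\log p(Y|S),
\]
and define $\imath(Y)$ likewise. Limits of random variables are in probability as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. If $(\mathbf Y,\mathbf S)$ consists of $n$ independent copies of $(Y,S)$, then $\imath(\mathbf Y|\mathbf S)\to H(Y|S)$ by the weak law of large numbers.

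If $G$ is a uniformly random matrix over $\Fq$ with $w$ columns, and $\Delta,\Delta'$ are fixed matrices, then
\begin{equation}
P(\Delta G=\Delta')\le q^{-w\operatorname{rank}\Delta},
\label{eq:rank}
\end{equation}
since the columns of $\Delta G$ are independent and uniform on the column space of $\Delta$.

\section{Codebook Structures}
\label{sec:def}
A QLC consists of the words $aG+b$, where $G$ is a generator matrix, $b$ is a dither, and the index $a$ ranges over a product of typical sets \cite{QLC}. Allowing every index gives a coset code. We work with the distribution of the index in place of its typical set.

\subsection{The Indices}
Let $\sS$ be a finite set, disjoint from $\{1,2,3\}$. The elements of $\sS\cup\{1,2,3\}$ are called \emph{labels}. Each $\cM\in\sS$ labels a coset code of rate $r_\cM\ge0$. The labels $1$ and $2$ belong to a pair of QLC's, and $3$ belongs to their sum. The pair is specified by numbers $\kappa_j\geq0$ and independent $\Fq$-valued random variables $A_{1,j},A_{2,j}$, $j\in[1,m]$. Define
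\[
r_{\alpha,\beta}\triangleq\sum_{j\in[1,m]}\kappa_jH(\alpha A_{1,j}+\beta A_{2,j}),
\qquad r_1\triangleq r_{1,0},\quad r_2\triangleq r_{0,1},\quad r_3\triangleq r_{1,1}.
\]

\begin{Definition}
\label{def:index}
Take disjoint blocks of coordinates: one of length $\lfloor nr_\cM\rfloor$ for each $\cM\in\sS$, and one of length $\lfloor n\kappa_j\rfloor$ for each $j\in[1,m]$. Let $k$ be the total length. The \emph{indices} $\bA_t\in\Fq^k$, $t\ne3$, are drawn independently as follows.
\begin{itemize}
\item $\bA_\cM$ is uniform on block $\cM$ and zero elsewhere.
\item For $i\in\{1,2\}$, the entries of $\bA_i$ are independent, distributed as $A_{i,j}$ on block $j\in[1,m]$, and zero elsewhere.
\end{itemize}
Set $\bA_3\triangleq\bA_1+\bA_2$. The alphabet of each index is the space of vectors which vanish outside its blocks.
\end{Definition}

The weak law, applied to each block, gives
\begin{equation}
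\imath(\bA_t)\to r_t,\qquad \imath(\alpha\bA_1+\beta\bA_2)\to r_{\alpha,\beta}.
\label{eq:lln}
\end{equation}

\subsection{The Dithers}
Let $P$ be a joint distribution of the source $X$ and of $\Fq$-valued variables $(U_\cM)_{\cM\in\sS},V_1,V_2$. Write
\[
Z_\cM\triangleq U_\cM,\qquad Z_1\triangleq V_1,\qquad Z_2\triangleq V_2,\qquad Z_3\triangleq V_1+V_2 .
\]
For each label $t$ and each description $i\in[1,l]$, fix a binning rate $\rho_{t,i}\ge0$.

\begin{Definition}
\label{def:dither}
Draw the following three objects independently:
\begin{itemize}
\item the sequences $(\bX,(\bZ_t)_t)$, consisting of $n$ independent copies of $(X,(Z_t)_t)$;
\item the indices of Definition \ref{def:index};
\item a collection $\Gamma$ of independent uniform matrices over $\Fq$, namely $G$ of size $k\times n$ and $G_{t,i}$ of size $k\times\lceil n\rho_{t,i}\rceil$.
\end{itemize}
The \emph{bin index} of label $t$ on description $i$ is $\bA_tG_{t,i}$. The \emph{dither} of label $t$ is
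\[
\bB_t\triangleq\bZ_t-\bA_tG .
\]
\end{Definition}

Thus $\bZ_t$ is the codeword with index $\bA_t$ and dither $\bB_t$, and $\bB_3=\bB_1+\bB_2$. We write $\bA,\bZ,\bB$ for the matrices whose rows are $\bA_t,\bZ_t,\bB_t$, $t\neq3$. Each has $\nu\triangleq|\sS|+2$ rows.

\section{Fundamental Properties of the Ensemble}
\label{sec:prop}
We first prove the estimate. We then apply it with the source as side information, and with previously decoded codewords as side information.

\subsection{A Collision Estimate}

\begin{Lemma}
\label{lem:main}
For each $n$, let $\Gamma$ be independent of $(S,Y)$, and let $F$ be a map on the alphabet of $Y$ which is determined by $\Gamma$. Let $\varphi_1,\dots,\varphi_J$ be deterministic maps on that alphabet. Suppose that $J$ and the numbers $c_j,h_j$ do not depend on $n$, and that:
\begin{enumerate}
\item for every pair $y,y'$, equal or not, there is a $j$ with
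\[
P\big(F(y)=F(y')\big)\le q^{-nc_j}\,\mathbf 1\{\varphi_j(y)=\varphi_j(y')\};
\]
\item $\imath(\varphi_j(Y)|S)\to h_j$ for every $j$.
\end{enumerate}
Put $c=\min_j(h_j+c_j)$. Then for every $\delta>0$, w.h.p.\ $p(F(Y)|S,\Gamma)\le q^{-n(c-\delta)}$.
\end{Lemma}

\begin{IEEEproof}
By independence, $p(F(Y)|S,\Gamma)=\sum_{y'}p(y'|S)\mathbf 1\{F(y')=F(Y)\}$. Average over $\Gamma$ and use condition 1:
\begin{equation}
\mathbb E\big[\,p(F(Y)|S,\Gamma)\;\big|\;S,Y\big]\le\sum_{j}q^{-nc_j}\,p(\varphi_j(Y)|S).
\label{eq:first}
\end{equation}
By condition 2, the right side is w.h.p.\ at most $Jq^{-n(c-\delta/2)}$. Given any such $(S,Y)$, Markov's inequality shows that the claimed bound fails with probability at most $Jq^{-n\delta/2}$.
\end{IEEEproof}

\subsection{The Covering Bounds}

\begin{Lemma}
\label{lem:cov}
Suppose that for all $\sM\subseteq\sS$, $\sE\subseteq\{1,2\}$ and $\alpha,\beta\in\Fq\setminus\{0\}$,
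\begin{align}
H(U_\sM,V_\sE|X)&\ge\sum_{t\in\sM\cup\sE}(1-r_t),\label{eq:cov1}\\
H(U_\sM,\alpha V_1+\beta V_2|X)&\ge\sum_{t\in\sM}(1-r_t)+1-r_{\alpha,\beta}.\label{eq:cov2}
\end{align}
Then for every $\delta>0$, w.h.p.\ $p(\bB|\bX,\Gamma)\le q^{-n(\nu-\delta)}$.
\end{Lemma}

\begin{IEEEproof}
Apply Lemma \ref{lem:main} with $S=\bX$, $Y=(\bA,\bZ)$ and $F(a,z)=z-aG$. Given $(a,z)$ and $(a',z')$, let
\[
\Lambda=\{\lambda\in\Fq^\nu:\lambda(a-a')=0\}.
\]
A collision means that $(a-a')G=z-z'$. This forces $\lambda z=\lambda z'$ for all $\lambda\in\Lambda$, and by \eqref{eq:rank} it has probability at most $q^{-n(\nu-\dim\Lambda)}$. So condition 1 holds with
\[
\varphi_\Lambda(a,z)=(\lambda a,\lambda z)_{\lambda\in\Lambda},\qquad c_\Lambda=\nu-\dim\Lambda .
\]

It remains to list the subspaces which occur. No other row uses the block of a row $\cM\in\sS$. Hence $\lambda\in\Lambda$ if and only if $\lambda_\cM(a_\cM-a'_\cM)=0$ for each $\cM$ and $\lambda_1(a_1-a_1')+\lambda_2(a_2-a_2')=0$. So $\Lambda$ is spanned by unit vectors $e_t$, $t\in\sM$, for some $\sM\subseteq\sS$, together with a subspace of the plane $\langle e_1,e_2\rangle$. That subspace is spanned either by $\{e_t:t\in\sE\}$ with $\sE\subseteq\{1,2\}$, or by one vector $\alpha e_1+\beta e_2$ with $\alpha\beta\ne0$. By \eqref{eq:lln} and independence, condition 2 holds in these two cases with
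\[
h_\Lambda=H(U_\sM,V_\sE|X)+\sum_{t\in\sM\cup\sE}r_t
\qquad\text{and}\qquad
h_\Lambda=H(U_\sM,\alpha V_1+\beta V_2|X)+\sum_{t\in\sM}r_t+r_{\alpha,\beta},
\]
respectively. The bounds \eqref{eq:cov1} and \eqref{eq:cov2} say exactly that $h_\Lambda\ge\dim\Lambda$, that is, $h_\Lambda+c_\Lambda\ge\nu$.
\end{IEEEproof}

\subsection{The Packing Bounds}
Consider a decoder which receives a nonempty set $\sN$ of descriptions, knows the codewords with labels in $\sK$, and wants those with labels in $\sJ$.

\begin{Lemma}
\label{lem:pack}
Let $\sJ$ and $\sK$ be disjoint sets of labels, where $\sJ$ contains at most one of $1,2,3$. Let $\sigma\ge0$, and suppose that
\begin{equation}
H(Z_\sT|Z_{\sK\cup(\sJ\setminus\sT)})\le\sigma+\sum_{t\in\sT}\Big(1-r_t+\sum_{i\in\sN}\rho_{t,i}\Big)
\qquad\text{for all }\sT\subseteq\sJ.
\label{eq:pack}
\end{equation}
Put $Y=(\bA_t,\bZ_t)_{t\in\sJ}$ and $O=(\bB_t,\bA_tG_{t,i})_{t\in\sJ,i\in\sN}$. Then for every $\delta>0$, w.h.p.\ $p(Y|\bZ_\sK,O,\Gamma)\ge q^{-n(\sigma+\delta)}$.
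\end{Lemma}

\begin{IEEEproof}
Apply Lemma \ref{lem:main} with $S=\bZ_\sK$ and $F\big((a_t,z_t)_{t\in\sJ}\big)=(z_t-a_tG,\,a_tG_{t,i})_{t\in\sJ,i\in\sN}$, so that $F(Y)=O$. Given two values of $Y$, let $\sT=\{t\in\sJ:a_t\ne a'_t\}$. A collision forces $z_t=z'_t$ for $t\in\sJ\setminus\sT$. By the assumption on $\sJ$, the rows $a_t-a'_t$, $t\in\sT$, have disjoint supports, so they are linearly independent. Apply \eqref{eq:rank} to $G$ and to each $G_{t,i}$ with $t\in\sT$, $i\in\sN$. This gives condition 1 with
\[
\varphi_\sT=(a_t,z_t)_{t\in\sJ\setminus\sT},\qquad c_\sT=\sum_{t\in\sT}\Big(1+\sum_{i\in\sN}\rho_{t,i}\Big).
\]
The indices with labels in $\sJ$ are independent, so condition 2 holds with $h_\sT=H(Z_{\sJ\setminus\sT}|Z_\sK)+\sum_{t\in\sJ\setminus\sT}r_t$. By the chain rule, \eqref{eq:pack} says exactly that $h_\sT+c_\sT\ge h_\emptyset-\sigma$. Hence w.h.p.\ $\imath(O|S,\Gamma)\ge h_\emptyset-\sigma-\delta/2$. Also $\imath(Y|S)\to h_\emptyset$. Since $O$ is a function of $(Y,\Gamma)$ and $\Gamma$ is independent of $(S,Y)$, w.h.p.
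\[
\imath(Y|S,O,\Gamma)=\imath(Y|S)-\imath(O|S,\Gamma)\le\sigma+\delta,
\]
as claimed.
\end{IEEEproof}

\section{The MD Problem}
\label{sec:MD}
An encoder maps $n$ letters of a memoryless source $X$ to $l\ge3$ descriptions. For each nonempty $\sN\subseteq[1,l]$, decoder $\sN$ receives the descriptions in $\sN$. Its output is judged by the per-letter average of a bounded distortion function $d_\sN$. A vector $(R_i,D_\sN)$ is \emph{achievable} if, for every $\epsilon>0$ and all large $n$, some code has rates at most $R_i+\epsilon$ and expected distortions at most $D_\sN+\epsilon$.

Let $\sS$ be the collection of nontrivial Sperner families (antichains) of subsets of $[1,l]$ used in \cite{MD,QLC}. The proof works for any collection of families of nonempty subsets. The labels decoded at $\sN$, those already decoded from fewer descriptions, and the new ones are
\[
\overline\sM_\sN\triangleq\{\cM\in\sS:\sN'\subseteq\sN\text{ for some }\sN'\in\cM\}\cup(\sN\cap\{1,2,3\}),\qquad
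\widetilde\sM_\sN\triangleq\bigcup_{\emptyset\ne\sN'\subsetneq\sN}\overline\sM_{\sN'},\qquad
\sJ_\sN\triangleq\overline\sM_\sN\setminus\widetilde\sM_\sN .
\]
Note that $\widetilde\sM_\sN\subseteq\overline\sM_\sN$. A label $j\in\{1,2,3\}$ is new only at decoder $\{j\}$, so $\sJ_\sN$ contains at most one of $1,2,3$.

\begin{Definition}
\label{def:region}
Fix $P$ and reconstruction functions $g=(g_\sN)$. Consider parameters as in Section \ref{sec:def}, and numbers $\sigma_\sN\ge0$ with $\sigma_\sN=0$ for $|\sN|>1$, which satisfy the covering bounds \eqref{eq:cov1}, \eqref{eq:cov2} and the packing bounds
\begin{equation}
H(Z_\sT|Z_{\overline\sM_\sN\setminus\sT})\le\sigma_\sN+\sum_{t\in\sT}\Big(1-r_t+\sum_{i\in\sN}\rho_{t,i}\Big)
\qquad\text{for all }\sN\text{ and all }\sT\subseteq\sJ_\sN .
\label{eq:packN}
\end{equation}
The set $\mathcal{RD}(P,g)$ consists of the vectors given, for all such choices, by
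\[
R_i=\sigma_{\{i\}}+\sum_t\rho_{t,i},\qquad D_\sN=\mathbb E\,d_\sN\big(X,g_\sN(Z_{\overline\sM_\sN})\big).
\]
\end{Definition}

\begin{Remark}
This region contains that of \cite[Definition 8]{QLC}, corrected as in Remark \ref{rem:typo}. Our $\kappa_j$ is $k_j/n$ there, and $\sigma_{\{j\}}$ is $\rho_{o,\{j\},j}$. The index variables $A_{i,j}$ are also written $V_{i,j}$ there. They are independent, as in the sums of \cite[Lemma 2]{QLC}. The bounds (17) and (18) of \cite{QLC} are \eqref{eq:cov1} and \eqref{eq:cov2}, and its bound (19) with $\overline{\mathbf L}=\overline\sM_\sN\setminus\sT$ is \eqref{eq:packN}. We have dropped the requirements that $r_\cM\le1$, that $\cM$ be binned only on descriptions which occur in it, and that $g_\sN$ depend on a single variable. This can only enlarge the region.
\end{Remark}

\begin{Remark}
\label{rem:typo}
Apart from slips of notation, the printed definition needs four corrections, and the theorem is false if any one is left out. In the examples below, $q=2$ and $X=(X',X'')$ is a pair of independent fair bits. Take $r_\cM=m=\kappa_1=1$ and uniform $A_{1,1},A_{2,1}$, so that the covering bounds are vacuous. Auxiliary variables and binning rates which are not mentioned are zero.
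\begin{enumerate}
\item In (19), the conditioning must be on $\widetilde\sM_\sN\cup\overline{\mathbf L}$. It is printed as $\overline\sM_\sN\cup\overline{\mathbf L}$, which makes the entropy zero. Then $U_{\{\{1\}\}}=X'$ would reach decoder $\{1\}$ with $R_1=0$.
\item Decoder $\sN$ may count only bins on descriptions $i\in\sN$. Otherwise $U_{\{\{1\}\}}=U_{\{\{1\},\{2\}\}}=X'$ and $\rho_{\{\{1\},\{2\}\},2}=1$ would have the same effect.
\item The rates $R_i$ must include the $\rho_o$ terms. Otherwise $U_{\{\{1\}\}}=V_1=X'$ and $\sigma_{\{1\}}=\sigma_{\{3\}}=1$ would have the same effect.
\item The last sum in (19) must run over new labels only. Otherwise, adding $U_{\{\{1,2\}\}}=X''$ to the previous example would convey both bits on descriptions $1$ and $2$ with $R_1+R_2=1$.
\end{enumerate}
\end{Remark}

\begin{thm}[{\cite[Theorem 1]{QLC}}]
\label{thm:main}
For a memoryless source with a finite alphabet and bounded distortion functions, every vector in the closure of the set $\mathcal{RD}(P,g)$ of Definition \ref{def:region} is achievable.
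\end{thm}

\begin{IEEEproof}
The set of achievable vectors is closed by its definition, so we take a vector in $\mathcal{RD}(P,g)$. Fix $\delta>0$. Let $Y_\sN$ and $O_\sN$ be the variables of Lemma \ref{lem:pack} for $\sJ=\sJ_\sN$, $\sK=\widetilde\sM_\sN$ and $\sigma=\sigma_\sN$.

\smallskip
\noindent\textbf{Codebook Generation:} Draw $\Gamma$. Independently of everything in Definition \ref{def:dither}, draw a table of $\lceil q^{3n\delta}\rceil$ independent uniform dither matrices from $\Fq^{\nu\times n}$. Description $i$ consists of
\begin{itemize}
\item the position of one dither matrix $b$ in the table, the same in all descriptions;
\item a bin index in $\Fq^{\lceil n\rho_{t,i}\rceil}$ for each label $t$;
\item a \emph{pointer} in $[1,\lfloor q^{n(\sigma_\sN+\delta)}\rfloor]$ for each $\sN$ whose least element is $i$.
\end{itemize}
Its rate is at most $R_i+(2^l+3)\delta+o(1)$.

\smallskip
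\noindent\textbf{Decoding:} Decoder $\sN$ goes through the nonempty sets $\sN'\subseteq\sN$ in order of increasing size. On reaching $\sN'$, it has estimates of the codewords with labels in $\widetilde\sM_{\sN'}$; if a label has been estimated twice, the first estimate is kept. It also has a value for $O_{\sN'}$, formed from the bin indices and the rows of $b$, with $b_3=b_1+b_2$. It lists, in a fixed order, the values of $Y_{\sN'}$ whose conditional probability given these data and $\Gamma$, under the law of Definition \ref{def:dither}, is at least $q^{-n(\sigma_{\sN'}+\delta)}$. The list has at most $q^{n(\sigma_{\sN'}+\delta)}$ entries, and the pointer for $\sN'$ selects the estimate of $Y_{\sN'}$. A default value is used if the list or the entry is undefined. At the end, the decoder applies $g_\sN$ letter by letter.

\smallskip
\noindent\textbf{Encoding:} Given $\Gamma$, say that a matrix $b\in\Fq^{\nu\times n}$ \emph{serves} a source word $x$ if there are bin indices and pointers with which every decoder $\sN$, using $b$, reproduces $x$ with distortion at most $D_\sN+\delta$. The encoder looks in the table for a matrix which serves the source word, and sends its position with such bin indices and pointers. If there is none, it sends arbitrary descriptions.

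\smallskip
\noindent\textbf{Analysis:} Consider the variables of Definition \ref{def:dither}. By Lemma \ref{lem:pack}, w.h.p.\ every $Y_\sN$ is on the list formed from the true data. In that case, give the decoders $\bB$, the true bin indices, and the positions of the $Y_\sN$ on these lists. By induction on $|\sN'|$, all of their estimates are correct. By the weak law, the distortions are then at most $D_\sN+\delta$ w.h.p. Together with Lemma \ref{lem:cov}, this shows that the event
\[
\mathcal E=\big\{\bB\text{ serves }\bX,\quad p(\bB|\bX,\Gamma)\le q^{-n(\nu-\delta)}\big\}
\]
holds w.h.p.

Let $\mu=\mu(\bX,\Gamma)$ be the fraction of the $q^{n\nu}$ dither matrices which serve $\bX$. Summing over the values of $\bB$ allowed by $\mathcal E$ gives
\[
P(\mathcal E|\bX,\Gamma)\le\mu q^{n\nu}\cdot q^{-n(\nu-\delta)}=\mu q^{n\delta}.
\]
Therefore $P(\mu<q^{-2n\delta})\le P(\mathcal E^c)+q^{-n\delta}$. The table is independent of $(\bX,\Gamma)$, so the probability that none of its entries serves $\bX$ is
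\[
\mathbb E\,(1-\mu)^{\lceil q^{3n\delta}\rceil}\le P(\mathcal E^c)+q^{-n\delta}+\exp(-q^{n\delta})\longrightarrow0 .
\]
Fix $\Gamma$ and a table for which this probability is no larger than its average. The resulting code is deterministic. Since $d_\sN$ is bounded, its expected distortions are at most $D_\sN+\delta+o(1)$. As $\delta$ was arbitrary, the vector is achievable.
\end{IEEEproof}

\begin{Remark}
The argument in \cite{QLC} takes the sum codebook to have rate $r_3$, but the set of all sums can be larger. Let $q=2$, $m=1$, $\kappa_1=1/2$, and let $A_{1,1},A_{2,1}$ be Bernoulli$(\theta)$ with $0<\theta<1/4$. Every vector of weight $2\lfloor\theta n/2\rfloor$ on the block is a sum of two typical indices, and $G$ is injective on this block w.h.p. So the sum codebook has asymptotic rate at least $h_b(2\theta)/2$, where $h_b$ is the binary entropy function. This exceeds $r_3=h_b(2\theta(1-\theta))/2$. The proof above is unaffected, since it uses only the limit \eqref{eq:lln} for the random index $\bA_3$.
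\end{Remark}

\section{Conclusion}
\label{sec:conc}
The QLC inner bound for the MD problem, with its misprints corrected, was derived from the first-moment inequality \eqref{eq:first}. Each covering bound and each packing bound corresponds to one term of that inequality. Beyond linear algebra, the proof used only Markov's inequality and the weak law of large numbers. These are enough because the encoder can name a dither and point into the decoders' lists at an arbitrarily small extra rate.

\end{document}
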